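# A Short Convergence Proof for Policy Evaluation in POMDPs with Linear Function Approximation and Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Kara's theorem that temporal-difference learning with linear function approximation, run on the finite-memory variables of a partially observed Markov decision process (POMDP), converges almost surely to the fixed point of a projected Bellman mapping. We write the iterations in homogeneous coordinates and follow the logarithm of their norm. The dependent noise is then handled by one covariance estimate. The proof needs no Poisson equation, martingale convergence theorem, stopping time, limiting ODE or preliminary bound on the iterates. It allows non-monotone learning rates, unbounded costs and linearly dependent basis functions.

## I. Introduction

A common way to learn in a partially observed system is to treat a window of recent observations and actions as the state, and to approximate functions of that window linearly. The window process is not Markov, so the convergence of such methods requires proof.

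For fully observed models, Tsitsiklis and Van Roy [3] derived the convergence of temporal-difference learning from a stochastic approximation theorem of Benveniste, Métivier and Priouret [4]. Kara [1, Theorem 1] extended this to finite-memory policies in POMDPs. That proof quotes the same theorem, which assumes non-increasing learning rates. The closest work to ours is the sequel [2], which proves the stochastic approximation step in full, for bounded and possibly non-Markov data. It uses a Poisson decomposition of the noise, stopping times, a maximal inequality, supermartingale convergence and a separate proof that the iterates are bounded.

Several other routes are known for Markov noise. The ODE method [5] first proves stability and then compares the iterates with a flow. The approach of [6, Proposition 4.8] and [7] groups time into blocks and applies an almost-supermartingale theorem. It has been formalized in [8] for finite chains and polynomial learning rates. In [9], an almost supermartingale is obtained by adding a Poisson correction to the Lyapunov function. Pathwise arguments such as [10] reduce convergence to strong laws for the coefficients. The short analyses in [11], [12] give moment bounds.

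In this paper, we prove [1, Theorem 1] directly. After a constant coordinate is appended, the error obeys a homogeneous linear recursion. The increments of its logarithmic norm depend on the iterate only through its direction. This direction is bounded and moves slowly however large the iterate is, so no stability argument is needed. It remains to show that a slowly moving sequence is nearly uncorrelated with the current noise, which takes a telescoping sum and the Cauchy–Schwarz inequality. The whole proof consists of Lemmas 1 and 2 and the three steps in Section III-B.

The ingredients have precedents. The positivity inequality in Lemma 1 is from [3]. Separating the logarithmic norm from the direction is the device of Furstenberg [13] and Khasminskii [14] for Lyapunov exponents. Lemma 2 applies at all lags the comparison with an earlier iterate used in [11], [12], and it takes the place of the Poisson decomposition in [4]. Step 2 is a variant of a lemma on slowly varying sequences in [15]. Dependent basis functions were treated for fully observed models in [16]. Our contribution is the combination, which we have not found in the literature.

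### A. Partially Observed Markov Decision Processes

The state, observation and action spaces $\mathbb X,\mathbb Y,\mathbb U$ are Borel subsets of Euclidean spaces. Given the past, the state and the observation are drawn as
$$X_{t+1}\sim\mathcal T(\cdot\,|X_t,U_t),\qquad Y_{t+1}\sim O(\cdot\,|X_{t+1}).$$
The cost $c:\mathbb X\times\mathbb U\to\mathbb R$ is Borel, and $\beta\in(0,1)$ is the discount factor.

We write $|\cdot|$ for the Euclidean norm and its operator norm. The norm $\|\mu\|_{TV}$ of a signed measure is the total mass of $|\mu|$.

## II. Approximation Using Finite-Memory Variables

Fix a memory length $N$ and let $H_t=(Y_{[t-N,t]},U_{[t-N,t-1]})$. A finite-memory policy draws $U_t\sim\gamma(\cdot\,|H_t)$. Functions of the window are approximated with Borel basis functions $\Phi=(\phi^1,\dots,\phi^d)^\top$.

**Assumption 1.** $\|\phi^i\|_\infty\le1$ for every $i$.

### A. Ergodicity

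The process $Z_t=(H_t,X_t,U_t)$ is a Markov chain, whose kernel we call $P$.

**Assumption 2.** The chain is exponentially ergodic, in the following sense. It has an invariant probability measure $\pi$, the distance
$$\delta_k(z):=\|P^k(z,\cdot)-\pi\|_{TV}$$
tends to zero for every $z$, and $\int\delta_k\,d\pi$ decays exponentially in $k$.

This covers both usual meanings of the term. The first is uniform ergodicity, $\sup_z\delta_k(z)\le C\rho^k$ with $\rho<1$, which the minorization condition of [1] provides. The second is geometric ergodicity, $\delta_k(z)\le C(z)\rho^k$ with $C$ finite. In that case $C$ can be taken $\pi$-integrable after changing $\rho<1$ [17, Theorem 1, (i)⇒(xi)].

**Assumption 3.** The cost belongs to $L_2(\pi)$. If the chain is uniformly ergodic, set $p=2$. Otherwise, assume that $c\,\Phi\in L_p(\pi)$ for some $2<p<\infty$.

*Remark.* Theorem 1 of [1] leaves the integrability of $c$ implicit. The surrounding results take $c$ bounded, and the theorem quoted in its proof requires all moments of $c\,\Phi$. Some condition is necessary. Suppose that $\Phi\equiv1$ and that the costs are i.i.d. with $E|c|^r=\infty$ for some $r\in(1,2)$. With $\alpha_t=(t+1)^{-1/r}$, the Borel–Cantelli lemma gives $\alpha_t|c(X_t,U_t)|>1$ infinitely often, so the iterations (4) below cannot converge.

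Unless stated otherwise, $E$, $\operatorname{Cov}$ and $\|\cdot\|_p$ refer to the stationary chain, with $Z_0\sim\pi$. We also write $\pi$ for the law of $H_0$.

### B. The approximate model

Let $\pi(dx|h)$ be a version of the stationary conditional law of the state given the window. Set $\hat c_\pi(h,u)=\int c(x,u)\,\pi(dx|h)$. Let $\eta_\pi(\cdot\,|h,u)$ be the law of the next window when the state is drawn from $\pi(dx|h)$ and the action $u$ is applied. The approximate Bellman mapping is
$$T^\gamma f(h)=\int\Big(\hat c_\pi(h,u)+\beta\int f(h')\,\eta_\pi(dh'|h,u)\Big)\gamma(du|h).$$
Since $X_0$ and $U_0$ are independent given $H_0$, for $f\in L_2(\pi)$ we have
$$T^\gamma f(H_0)=E\big[c(X_0,U_0)+\beta f(H_1)\,\big|\,H_0\big].\tag{1}$$

*Remark.* In [1], the model is introduced through the Bayes filter started $N$ steps earlier from the state marginal of $\pi$. This filter is then identified with $\pi(dx|h)$, and the proof relies on the resulting identity (1). The sequel [2] defines its model directly by the stationary conditional law, as we do.

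Whenever the identification holds, the two mappings $T^\gamma$ agree. It can fail, because an action in the window may reveal older observations. The theorem then requires $\pi(dx|h)$, as the following example shows.

Take $N=1$ and i.i.d. fair signs $\varepsilon_t$. Let
$$X_t=(\varepsilon_t,\varepsilon_{t-1},\varepsilon_{t-2}),\qquad Y_t=\varepsilon_t,\qquad U_t=Y_{t-1}.$$
Let $c$ be the third coordinate of the state, and let $\Phi(H_t)=U_{t-1}$. Then $\delta_3=0$, and in stationarity both the cost and $\Phi(H_t)$ equal $\varepsilon_{t-2}$. In the notation below $A=b=1$, so the iterations learn the function $\Phi$. The restarted filter, however, gives $\varepsilon_{t-2}$ mean zero. Its model has zero cost, and its projected fixed point is $0$.

## III. Policy Evaluation

### A. The projected Bellman equation

Let $\Pi^\pi$ be the orthogonal projection in $L_2(\pi)$ onto the span of the basis functions. Write $\Phi_t=\Phi(H_t)$ and
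$$A_t=\Phi_t(\Phi_t-\beta\Phi_{t+1})^\top,\qquad b_t=c(X_t,U_t)\,\Phi_t.$$
Put $A=E[A_0]$, $b=E[b_0]$ and $\Sigma=E[\Phi_0\Phi_0^\top]$. Let $\mathcal S$ be the range of $\Sigma$, which is $\mathbb R^d$ when the basis functions are linearly independent in $L_2(\pi)$. In general $\Phi_t\in\mathcal S$ almost surely, because $E[(\xi^\top\Phi_t)^2]=0$ for $\xi\perp\mathcal S$.

**Lemma 1.** *There is $\kappa>0$ such that*
$$\xi^\top A\xi\ge\kappa|\xi|^2\qquad\text{for all }\xi\in\mathcal S.\tag{2}$$
*The equation $A\theta=b$ has a solution in every coset $\theta_0+\mathcal S$. For every solution $\theta$, the function $\theta^\top\Phi$ is the unique fixed point of $\Pi^\pi T^\gamma$ in $L_2(\pi)$.*

*Proof.* By the Cauchy–Schwarz inequality and stationarity, every $\xi\in\mathbb R^d$ satisfies
$$\xi^\top A\xi=E[(\xi^\top\Phi_0)^2]-\beta E[(\xi^\top\Phi_0)(\xi^\top\Phi_1)]\ge(1-\beta)\,\xi^\top\Sigma\xi.\tag{3}$$
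This gives (2). As $A$ takes values in $\mathcal S$, it is a bijection of $\mathcal S$. Since $b-A\theta_0\in\mathcal S$, there is a solution in $\theta_0+\mathcal S$.

Any fixed point has the form $f=\theta^\top\Phi$. For such $f$, (1) gives
$$b-A\theta=E\big[\Phi_0\,(T^\gamma f-f)(H_0)\big].$$
Hence $\Pi^\pi T^\gamma f=f$ exactly when $A\theta=b$. By (3), the difference $\xi$ of two solutions satisfies $\xi^\top\Phi=0$ in $L_2(\pi)$. ∎

### B. Convergence of the iterations

The algorithm runs along one trajectory under $\gamma$:
$$\begin{aligned}\theta_{t+1}&=\theta_t-\alpha_t\Phi_t\big[\theta_t^\top\Phi_t-c(X_t,U_t)-\beta\,\theta_t^\top\Phi_{t+1}\big]\\&=\theta_t-\alpha_t(A_t\theta_t-b_t).\end{aligned}\tag{4}$$

**Theorem 1** (cf. [1, Theorem 1]). *Let Assumptions 1–3 hold, and let the deterministic learning rates $\alpha_t\ge0$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. For every $\theta_0$ and every law of $Z_0$, the iterations (4) converge almost surely to some $\theta^*\in\mathbb R^d$. The function $V={\theta^*}^\top\Phi$ is the unique fixed point of $\Pi^\pi T^\gamma$ in $L_2(\pi)$.*

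For basis functions that are linearly independent in $L_2(\pi)$, the limit is therefore $\theta^*=A^{-1}b$.

We first prove the covariance estimate. Let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$.

**Lemma 2.** *Let $f_t=f(Z_t,Z_{t+1})$ be real, with $\|f_0\|_p<\infty$. Let $g_t$ be real and $\mathcal F_t$-measurable, with $g_0$ constant and $\|g_{t+1}-g_t\|_2\le K\alpha_t$ for some $K<\infty$. Then*
$$\sum_t\alpha_t\,|\operatorname{Cov}(f_t,g_t)|<\infty.$$

*Proof.* We may assume $E[f_0]=0$. Put $F(z)=E[f_0|Z_0=z]$ and $r_k=\|P^kF\|_2$. Since $\int F\,d\pi=0$, the Cauchy–Schwarz inequality for the measure $|P^k(z,\cdot)-\pi|\le P^k(z,\cdot)+\pi$ gives
$$|P^kF(z)|^2\le\delta_k(z)\big(P^k(F^2)(z)+\|F\|_2^2\big).$$
By Hölder's inequality and the invariance of $\pi$,
$$r_k^2\le2\,\|\delta_k\|_{p/(p-2)}\,\|F\|_p^2.$$
The right side decays exponentially. For $p>2$ this follows from Assumption 2 and $\delta_k\le2$, and for $p=2$ it is uniform ergodicity. Thus $\sum_kr_k<\infty$.

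Now write $g_t=g_0+\sum_{s<t}(g_{s+1}-g_s)$, and condition the $s$-th term of $E[f_tg_t]$ on $\mathcal F_{s+1}$. The Markov property gives
$$|E[f_tg_t]|=\Big|\sum_{s<t}E\big[(g_{s+1}-g_s)\,P^{t-s-1}F(Z_{s+1})\big]\Big|\le K\sum_{s<t}\alpha_s\,r_{t-s-1}.$$
Grouping the terms by $k=t-s-1$ and using Cauchy–Schwarz again,
$$\sum_t\alpha_t|E[f_tg_t]|\le K\sum_kr_k\sum_s\alpha_s\alpha_{s+k+1}\le K\sum_kr_k\sum_s\alpha_s^2<\infty.\qquad∎$$

*Proof of Theorem 1.* In Steps 1 and 2, the chain is stationary and $\theta_0$ is deterministic. By Lemma 1, choose $\theta^*\in\theta_0+\mathcal S$ with $A\theta^*=b$. Each increment in (4) is a multiple of $\Phi_t$, so $e_t:=\theta_t-\theta^*$ stays in $\mathcal S$. Define
$$w_t=\begin{pmatrix}e_t\\1\end{pmatrix},\qquad v_t=\frac{w_t}{|w_t|},\qquad M_t=\begin{pmatrix}A_t&A_t\theta^*-b_t\\0&0\end{pmatrix}.$$
The unit vector $v_t$ is $\mathcal F_t$-measurable. The matrix $M_t$ is a fixed function of $(Z_t,Z_{t+1})$ and lies in $L_p$. Its mean is $\bar M=\operatorname{diag}(A,0)$, so (2) gives
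$$q_t:=v_t^\top\bar Mv_t\ge\kappa\,\frac{|e_t|^2}{1+|e_t|^2}\ge0.\tag{5}$$
We will show that $q_t\to0$.

In this notation, (4) reads
$$\frac{w_{t+1}}{|w_t|}=v_t-\alpha_tM_tv_t.\tag{6}$$
The unit vector nearest to this point is $v_{t+1}$. Both $v_t$ and $v_{t+1}$ therefore lie within $\alpha_t|M_t|$ of it, so $|v_{t+1}-v_t|\le2\alpha_t|M_t|$. Hence, for every fixed matrix $B$,
$$|v_{t+1}^\top Bv_{t+1}-v_t^\top Bv_t|\le4|B|\,\alpha_t|M_t|.\tag{7}$$
In particular, any sequence $g_t=v_t^\top Bv_t$ satisfies the hypotheses of Lemma 2.

*Step 1: the logarithmic norm.* Take squared norms in (6) and use $\log x\le x-1$:
$$\log|w_{t+1}|^2-\log|w_t|^2\le-2\alpha_t\,v_t^\top M_tv_t+\alpha_t^2|M_t|^2.$$
Sum over $t<n$, use $|w_n|\ge1$, and take expectations:
$$2\sum_{t<n}\alpha_tE[v_t^\top M_tv_t]\le\log|w_0|^2+E\big[|M_0|^2\big]\sum_{t\ge0}\alpha_t^2.$$
In coordinates,
$$E[v_t^\top M_tv_t]=E[q_t]+\sum_{i,j}\operatorname{Cov}\big(M_t^{ij},\,v_t^iv_t^j\big).$$
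By Lemma 2, these covariances are absolutely summable with weights $\alpha_t$. Therefore
$$\sum_t\alpha_tE[q_t]<\infty.\tag{8}$$

*Step 2: almost sure convergence.* We have $E[|M_t|q_t]=E[|M_0|]\,E[q_t]+\operatorname{Cov}(|M_t|,q_t)$. So (8) and Lemma 2 give $\sum_t\alpha_tE[|M_t|q_t]<\infty$. By (7), with $C=4|\bar M|$,
$$|q_{t+1}^2-q_t^2|\le2C\,\alpha_t|M_t|\,q_t+C^2\alpha_t^2|M_t|^2.$$
The right side has summable expectations. Thus $\sum_t|q_{t+1}^2-q_t^2|<\infty$ almost surely, and $q_t$ converges. Its limit is zero, because $\sum_t\alpha_tq_t<\infty$ almost surely by (8), while $\sum_t\alpha_t=\infty$. By (5), $\theta_t\to\theta^*$ almost surely.

*Step 3: arbitrary initial conditions.* Let $G_n$ be the set of paths along which (4), run with the rates $\alpha_n,\alpha_{n+1},\dots$, converges to a solution of $A\theta=b$ from every initial parameter. The iterates are affine in the initial parameter, and the solutions form an affine set. It is therefore enough to test $d+1$ fixed, affinely independent initial parameters. So $G_n$ is measurable, and by Steps 1 and 2 it has probability one under the stationary chain.

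Now let $Z_0$ have any law $\nu$. By Lemma 1, the conclusion of the theorem holds whenever $(Z_n,Z_{n+1},\dots)\in G_n$. By the Markov property, this event fails with probability at most
$$\|\nu P^n-\pi\|_{TV}\le\int\delta_n\,d\nu.$$
This bound tends to zero as $n\to\infty$, by bounded convergence. ∎

### C. Error bound for the learned value

For completeness, we derive the error bound that accompanies the theorem in [1, Theorem 2]. This part is standard and follows [1], [18].

Here $E$ refers to the system started at time $-N$ from an arbitrary prior, with $\gamma$ acting from time $0$. Let $I_t$ denote the observations and past actions available at time $t$. Suppose that $c$ is bounded, and let $J^N$ be the bounded fixed point of $T^\gamma$. Set
$$J=E\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\,\Big|\,I_0\Big],\qquad L_t=E\big\|\Pr(X_t\in\cdot\,|I_t)-\pi(\cdot\,|H_t)\big\|_{TV}.$$
When the identification discussed in Section II-B holds, $L_t$ is at most the filter stability term of [1].

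**Corollary 1.** *In the setting of Theorem 1, suppose that $\Sigma$ has least eigenvalue $\sigma>0$ and that $\|J^N-\hat\theta^\top\Phi\|_\infty\le\lambda$ for some $\hat\theta$. Then*
$$E|J-V(H_0)|\le\frac{\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t+\lambda\Big(1+\frac{2-\beta}{1-\beta}\sqrt{\frac d\sigma}\Big).$$

*Proof.* Put $D_t=c(X_t,U_t)+\beta J^N(H_{t+1})-J^N(H_t)$. Telescoping gives $J-J^N(H_0)=\sum_t\beta^tE[D_t|I_0]$. Since $J^N=T^\gamma J^N$, the quantity $E[D_t|I_t]$ is the integral of a function bounded by $\|c\|_\infty/(1-\beta)$ against $\Pr(X_t\in dx|I_t)-\pi(dx|H_t)$. So the first term bounds $E|J-J^N(H_0)|$.

By (1) and Jensen's inequality, $T^\gamma$ is a $\beta$-contraction in $L_2(\pi)$. Hence
$$\|J^N-V\|_2\le\|J^N-\Pi^\pi J^N\|_2+\|\Pi^\pi T^\gamma J^N-\Pi^\pi T^\gamma V\|_2\le\lambda+\beta\|J^N-V\|_2.$$
It follows that $\sqrt\sigma\,|\theta^*-\hat\theta|\le\|V-\hat\theta^\top\Phi\|_2\le\lambda(2-\beta)/(1-\beta)$. Since $|\Phi|\le\sqrt d$, the second term bounds $\|J^N-V\|_\infty$. ∎
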